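# Hiding a Feature Column: The Price of δ in Learning over Distributed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Liu, Kong and Niu proposed a privacy requirement for parties that hold different features of the same samples: the messages must hide any change of Euclidean norm one in a feature column. We ask how learning under this requirement depends on the failure probability $\delta$. A trusted curator can take $\delta=0$ and keep the usual rate. For $M\ge2$ separate parties, we prove that $\delta=0$ makes logistic regression and support vector machines impossible to learn, with any number of samples and rounds. For $\delta$ polynomially small or smaller, we determine the number of samples that a support vector machine in fixed dimension needs for excess risk $\alpha$:
$$\tilde\Theta\Big(\alpha^{-2}\,(L/\varepsilon^2)^{M-1}\min\{L,\alpha^{-2}\}^{M-2}\Big),\qquad L=\ln(1/\delta).$$
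Under concentrated privacy, which covers every composition of Gaussian mechanisms, the optimal excess risk from $N$ samples is $\tilde\Theta(N^{-1/(2M-2)})$. With three or more parties, such compositions are therefore polynomially worse than our algorithm, which attains $\tilde O(N^{-1/2})$ for $\delta=N^{-O(1)}$.

## 1 Introduction

A prediction model often needs features that are collected by several organizations, none of which may disclose them. Hu et al. [1] study this setting for linear models. In their ADMM sharing algorithm, each party keeps its own parameters and sends noisy partial predictions to a central node. Their privacy notion is adapted to features. Two datasets are neighbours if they differ in one column, by a vector of Euclidean norm at most one. Such a change may be concentrated on one sample or spread thinly over all of them.

The analysis in [1] bounds a sensitivity, adds Gaussian noise and composes over the rounds, which introduces a failure probability $\delta$. In low-dimensional convex learning this parameter is normally a convenience, removable at a small cost. Can the parties remove it here, and what does it cost to make it small?

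In this paper, we show that $\delta$ decides what can be learned. For a support vector machine with a fixed number of features and a constant privacy budget, the excess risk is as follows.

| Guarantee | Trusted curator | $M\ge 2$ parties (this paper) |
|---|---|---|
| Pure ($\delta=0$) | $\tilde O(N^{-1/2})$ | $\Theta(1)$ |
| Concentrated | $\tilde O(N^{-1/2})$ | $\tilde\Theta(N^{-1/(2M-2)})$ |
| Approximate ($\delta=N^{-C}$, $C$ large) | $\tilde O(N^{-1/2})$ | $\tilde\Theta(N^{-1/2})$ |

We also determine the transition from the last row to the first. The sample complexity grows as $\ln^{2M-3}(1/\delta)$ until $\ln(1/\delta)$ reaches $\alpha^{-2}$, and as $\ln^{M-1}(1/\delta)$ afterwards.

The upper bounds come from an algorithm that estimates the high frequencies of the loss on small, publicly announced subsamples. The lower bounds allow arbitrary interaction and reuse of samples. They hold even when the trained parameters are never shared.

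### 1.1 Related Work

**Private Learning over Distributed Features.** The closest minimax results protect single records. Auddy, Cai and Chakraborty [2] treat linear regression on two servers, for protocols that use fresh samples in each round. Their bounds leave powers of $\ln(1/\delta)$ undetermined. Amorino and Gloter [3] privatize each component of each sample locally and find a factor $\varepsilon^2$ per component in the effective sample size. Consistent estimation with $\delta=0$ is possible in those models. We know of no earlier lower bound for distributed learning under the neighbour relation of [1].

**Pure, Concentrated and Approximate Privacy.** The standard separations for a trusted curator come from a growing dimension or data universe [4, 5]. In the local model, approximate privacy can essentially be converted to pure privacy [6]. Our separations use one bounded feature per party and come from the partition of the data. Concentrated privacy is known not to benefit from secret subsampling [7]. Our subsamples are public, and they help by missing most of a spread-out perturbation.

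**Multiparty Lower Bounds.** McGregor et al. [8] derived two-party privacy bounds from the independence of the inputs given the transcript. Kairouz, Oh and Viswanath [9] analysed private parity with one bit per party. Hadar et al. [10] and Girish et al. [11] bounded what two interacting parties can learn about a correlation, the latter using martingales of posterior means. Theorem 3 is an $M$-party inequality of this type. We pass from it to a testing bound as in the coin problem [12].

## 2 Private Risk Minimization over Distributed Features

There are $M\ge2$ parties and $N$ i.i.d. samples $(\mathcal D^i,Y_i)$. Party $m$ holds the block $\mathcal D_m\in\mathbb R^{N\times d_m}$, with rows $\mathcal D_m^i$, and $d=\sum_m d_m$. The labels $Y_i\in\{\pm1\}$ are public. The goal is to minimize
$$F(x)=\mathbb E\,l\Big(\sum_{m=1}^M\mathcal D_m^ix_m,\;Y_i\Big)\quad\text{over }X=[-B,B]^d,\qquad B\ge2 .$$

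**Assumption 1.** Each row of each $\mathcal D_m$ has norm at most 1. The loss is convex and 1-Lipschitz in its first argument.

Examples are the hinge loss $(1-Yz)_+$ and the logistic loss $\ln(1+e^{-Yz})$. In [1] the rows have norm exactly 1. We use an inequality because two exactly normalized datasets that differ in one column can differ only in signs.

A protocol has finitely many steps. In each step, a prescribed party sends a message, with values in a standard Borel space, computed from its data, its coins and the earlier messages. A central node holds no features, so we count its messages as party 1's. The transcript $\Pi$ consists of all messages. At the end, party $m$ computes $x_m$ from its *view*, which is $\Pi$ together with its own data and coins. All parties follow the protocol.

**Definition 1.** Two datasets are *neighbours* if they differ in one feature column, by a vector of Euclidean norm at most 1. Let $\mathsf P,\mathsf P'$ be the corresponding laws of $\Pi$. A protocol is

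1. *$(\varepsilon,\delta)$-private* if $\mathsf P(E)\le e^\varepsilon\mathsf P'(E)+\delta$ for all neighbours and all events $E$;
2. *$\mu$-concentrated* (that is, $\mu^2$-zCDP [5]) if the Rényi divergences satisfy $D_t(\mathsf P\|\mathsf P')\le t\mu^2$ for all neighbours and all $t>1$.

**Definition 2.** The sample complexity $N^*$ is the least $N$ for which some private protocol, on every distribution satisfying Assumption 1, outputs $x\in X$ with $F(x)\le\min_XF+\alpha$ with probability at least $2/3$.

Throughout, $\alpha,\varepsilon,\mu\in(0,1]$ and $L=\ln(1/\delta)\ge1$. Constants $c,C$ depend only on $M,d,B$. The notations $\tilde O(f)$ and $\tilde\Omega(f)$ hide a constant power of $\ln(2f)$, so they do not hide powers of $L$.

A trusted curator needs $\tilde O((\alpha\varepsilon)^{-2})$ samples with $\delta=0$. Indeed, the empirical risk has sensitivity $B/\sqrt N$, and the exponential mechanism can be run on a grid.

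The algorithm of [1] does not provide a distributed upper bound. Its perturbed message is a nondegenerate Gaussian vector in the column space of $\mathcal D_m$. When $N>d_m$, a neighbour can have a different column space, and the two laws are then mutually singular. The privacy guarantee stated there thus fails for every $\delta<1$.

## 3 The Fourier Sharing Algorithm

All predictions lie in $[-Bd,Bd]$. Extend the loss from this interval to a periodic function by reflection. Its derivative has bounded variation, so on this interval
$$l(z,Y)=c_0(Y)+\operatorname{Re}\sum_{\nu\ge1}c_\nu(Y)\chi(\nu z),\qquad \chi(z)=e^{\mathrm i\pi z/(2Bd)},\qquad|c_\nu(Y)|\le C\nu^{-2}.\tag{1}$$
Each character factors over the parties. Algorithm 1 combines random Fourier features [13] with randomized response. It estimates the contribution of the band $w\le\nu<2w$ to the empirical risk at a public point $x$.

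> **Algorithm 1: Fourier Sharing**
>
> *Parameters:* accuracy $\eta$, an integer $1\le w\le1/\eta$, $\kappa\in[1,w]$ and $\mu_0\in(0,1/2]$. Put $\rho=\kappa^2/w^2$ and $\tau=\mu_0/\kappa$.
>
> 1. *Central node:* Put each sample in a set $I$ independently with probability $\rho$. For $i\in I$, draw $\nu_i$ uniformly from $\{w,\dots,2w-1\}$. Announce $I$ and the $\nu_i$.
> 2. *Each party $m<M$, in parallel:* For $i\in I$, send $Z_{m,i}\in\{\pm1\pm\mathrm i\}$ with mean $\tau\chi(\nu_i\mathcal D_m^ix_m)$, drawing all signs independently.
> 3. *Party $M$:* Send $\operatorname{Re}\sum_{i\in I}g_i\,\chi(\nu_i\mathcal D_M^ix_M)+\mathrm{Lap}(\eta)$, where
> $$g_i=\frac{w\,c_{\nu_i}(Y_i)}{N\rho\,\tau^{M-1}}\prod_{m<M}Z_{m,i}.$$

**Lemma 1.** *Suppose that $N\ge\eta^{-2}\kappa^{2M-4}\mu_0^{-(2M-2)}$. Then Algorithm 1 is unbiased and has variance at most $C\eta^2$. If $\kappa=w$, it is $C\mu_0$-concentrated. If $\kappa=\min\{w,\sqrt{L'}\}$ with $L'\ge1$, it is $(C\mu_0\sqrt{L'},\,2e^{-L'})$-private.*

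A derivative-free search minimizes the risk with polylogarithmically many calls to Algorithm 1. This gives our upper bounds.

**Theorem 1.** *Under Assumption 1, $\mu$-concentrated protocols achieve*
$$N^*=\tilde O\big((\alpha\mu)^{-2(M-1)}\big),$$
*and $(\varepsilon,\delta)$-private protocols with $\delta>0$ achieve*
$$N^*=\tilde O\Big(\alpha^{-2}(L/\varepsilon^2)^{M-1}\min\{L,\alpha^{-2}\}^{M-2}\Big).$$

## 4 Lower Bounds for All Private Protocols

Our main result is that both bounds are tight, and that no finite bound exists at $\delta=0$.

**Theorem 2.** *There are $\alpha_0,C_0>0$, depending only on $M$, such that the following hold for $\alpha\le\alpha_0$.*

1. *For $(\varepsilon,0)$-private protocols, $N^*=\infty$ for both the hinge loss and the logistic loss.*
2. *For $\mu$-concentrated protocols and the hinge loss, $N^*=\tilde\Omega\big((\alpha\mu)^{-2(M-1)}\big)$.*
3. *For $(\varepsilon,\delta)$-private protocols with $0<\delta\le(\alpha\varepsilon)^{C_0}$, the hinge loss has*
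$$N^*=\tilde\Omega\Big(\alpha^{-2}(L/\varepsilon^2)^{M-1}\min\{L,\alpha^{-2}\}^{M-2}\Big),$$
*and the logistic loss has $N^*=\tilde\Omega\big((L/\varepsilon^2)^{M-1}\big)$.*

The logistic bound matches Theorem 1 for each fixed $\alpha\le\alpha_0$. In the hard instances, the sign of party $M$'s coefficient depends on a small bias in the product of the parties' signs. We first bound what any protocol learns about this bias, and then bring in privacy.

### 4.1 Interaction Analysis

Let $\phi:\mathbb R/\mathbb Z\to[-1,1]$ be the triangular wave with $\phi(1/4)=1$ and $\phi(3/4)=-1$. It is 4-Lipschitz and maps the uniform law to the uniform law.

In a *uniform experiment of scale $h$*, party $m$ receives independent uniform variables $\omega_{m,1},\dots,\omega_{m,N}\in\mathbb R/\mathbb Z$. It has one nonzero feature column. The $i$th entry of this column is either a constant, or a constant plus $h\phi(\omega_{m,i})$. The labels are fixed. Put
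$$\xi_{m,i}=\operatorname{sign}\phi(\omega_{m,i}),\qquad W_i=\prod_m\xi_{m,i},\qquad \mathcal I=\mathbb E\Big(\mathbb E\Big[\sum_iW_i\;\Big|\;\omega_M,\text{ view of party }M\Big]\Big)^2 .$$
Thus $\mathcal I$ is the Fisher information available to party $M$ about a bias in the $W_i$. Define
$$\bar\xi_m=\mathbb E[\xi_m\mid\Pi],\qquad S_m=\mathbb E[\xi_m\xi_m^\top\mid\Pi],\qquad P_m=(S_m-I)^2(S_m+I)^{-1}.$$
We call $\lambda_{m,i}=(P_m)_{ii}+\bar\xi_{m,i}^{\,2}$ the *exposure* of sample $i$ at party $m$. It lies in $[0,3]$, because $0\preceq P_m\preceq S_m+I$.

**Theorem 3.** *Every protocol, private or not, satisfies $\;\mathcal I\le C\sum_{m,i}\mathbb E\,\lambda_{m,i}^{M-1}$.*

The constant does not depend on the number of rounds.

### 4.2 Exposure Analysis

**Lemma 2.** *There is an absolute constant $s_0$ with the following property. Consider a uniform experiment of scale $h$, put $n=1/(16h^2)$, and suppose that $s_0\le n\le N$. Fix a party $m$.*

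1. *If the protocol is $\mu$-concentrated, then*
$$\sum_i\mathbb E\lambda_{m,i}^{M-1}\le C\Big[(1+\mu^2\ln N)^{M-1}+N\Big(\frac{\mu^2\ln N}{n}\Big)^{M-1}\Big].$$
2. *If it is $(\varepsilon,\delta)$-private, and $s$ is an integer with $s_0\le s\le N$ and $\delta\le\varepsilon N^{-3s}$, then*
$$\sum_i\mathbb E\lambda_{m,i}^{M-1}\le C\Big[1+\frac{N\varepsilon^{2M-2}}{n\,s^{M-1}\min\{s,n\}^{M-2}}\Big].$$

When $\delta=0$ we may take $s=N$. The information $\mathcal I$ then stays bounded however many samples the parties have.

## 5 Conclusion

Under the neighbour relation of [1], a small failure probability is what makes joint learning possible. We have determined its price for support vector machines up to logarithmic factors, and shown that compositions of Gaussian mechanisms lose a power of $N$ once there are three parties. Our results treat $M$ and $d$ as fixed, and the logarithmic factors in Theorem 1 have exponents that grow with both. We have not determined the optimal dependence on $d$, or the rates when parties deviate from the protocol.

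## 6 Supplementary Materials

We use the following facts from [5].

- Two laws with log-likelihood ratio bounded in absolute value by $a$ satisfy $D_t\le ta^2/2$.
- The parameters $\mu^2$ add under adaptive composition.
- Along a chain of $k$ neighbours, $\mu$ is replaced by $k\mu$.
- The bounds $D_t\le t\mu^2$ imply the $(\mu^2+2\mu\sqrt{L},\,e^{-L})$ privacy inequality for every $L>0$.

### 6.1 Proof of Lemma 1

Unbiasedness follows from $\chi(\nu\mathcal D^ix)=\prod_m\chi(\nu\mathcal D_m^ix_m)$. By (1), $|g_i|\le G:=C/(N\rho w\tau^{M-1})$. The hypothesis on $N$ reads $N\kappa^2\tau^{2M-2}\ge\eta^{-2}$. Hence the variance is at most $N\rho G^2+2\eta^2\le C\eta^2$.

Fix neighbours that differ by $v$ in a column of party $m$. The change $\Delta_i$ in $\chi(\nu_i\mathcal D_m^ix_m)$ satisfies $|\Delta_i|\le C\min\{1,w|v_i|\}$. Call $I$ *good* if
$$|I|\le8N\rho\qquad\text{and}\qquad\sum_{i\in I}\min\{1,w^2v_i^2\}\le8\kappa^2 .$$
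This always holds when $\kappa=w$. In general, the two left sides are sums of independent variables in $[0,1]$, with means at most $N\rho$ and $\kappa^2$. Since $N\rho\ge\kappa^2$, the Chernoff bound shows that $I$ is good with probability at least $1-e^{-\kappa^2}$. It therefore suffices to prove $D_t\le Ct\mu_0^2$ conditionally on the $\nu_i$ and on a good $I$.

If $m<M$, the log-likelihood ratio of $Z_{m,i}$ is bounded by $C\tau|\Delta_i|$. So $D_t\le Ct\tau^2\kappa^2=Ct\mu_0^2$, and the last message is post-processing.

If $m=M$, the privacy loss $\mathcal L$ satisfies $|\mathcal L|\le|\Gamma|/\eta$, where $\Gamma=\operatorname{Re}\sum_{i\in I}g_i\Delta_i$. Since $|\mathbb Eg_i|\le C/(N\rho w)$, Cauchy–Schwarz gives
$$|\mathbb E\Gamma|\le\frac{C\sqrt{N\rho}\,\kappa}{N\rho w}=\frac C{\sqrt N}\le C\eta\mu_0 .$$
By Hoeffding's inequality, $\Gamma-\mathbb E\Gamma$ is sub-Gaussian with parameter
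$$CG\kappa=\frac{Cw}{N\kappa\tau^{M-1}}\le Cw\eta^2\kappa\tau^{M-1}\le C\eta\mu_0 .$$
Thus $\mathcal L$ has sub-Gaussian norm at most $C\mu_0$, and $\mathbb Ee^{t(\mathcal L-\mathbb E\mathcal L)}\le e^{Ct^2\mu_0^2}$ for all real $t$. Taking $t=-1$ and using $\mathbb Ee^{-\mathcal L}=1$ gives $\mathbb E\mathcal L\le C\mu_0^2$. Hence $D_t\le Ct\mu_0^2$. ∎

### 6.2 Proof of Theorem 1

To estimate the empirical risk $\hat F(x)$, run Algorithm 1 for all powers of two $w\le1/\eta$ and add the public constant term. The omitted frequencies contribute at most $C\eta$. If there are $K$ calls in total, Markov's inequality shows that, with probability at least $5/6$, every estimate has error at most $CK\eta$.

Consider a convex 1-Lipschitz function on $[-B,B]$ whose values are available with error $\eta'$. Evaluate it at the two trisection points, and discard the outer third next to the larger estimate. By convexity, this raises the minimum by at most $2\eta'$. After $J$ steps, one more evaluation in the remaining interval estimates the minimum with error $(2J+1)\eta'+2B(2/3)^J$.

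Partial minima of $\hat F$ are convex and 1-Lipschitz in each coordinate, so we may nest this search over the $d$ coordinates. This takes $K\le(2J+1)^d\log_2(2/\eta)$ calls. It returns a point with empirical excess risk at most
$$C(2J+2)^d\big(K\eta+(2/3)^J\big).$$
This is at most $\alpha/2$ for suitable $J=O(\ln(2/\alpha))$ and $1/\eta=\tilde O(1/\alpha)$. By the standard Rademacher bound for Lipschitz losses of linear predictors, passing to $F$ costs at most $C/\sqrt N\le C\eta$ with probability at least $5/6$.

For concentrated privacy, take $\kappa=w$ and $\mu_0=c\mu/\sqrt K$. For approximate privacy, take $L'=\ln(2K/\delta)$, $\kappa=\min\{w,\sqrt{L'}\}$ and $\mu_0=c\varepsilon/(K\sqrt{L'})$. Lemma 1 and composition give both claims. ∎

### 6.3 Proof of Theorem 3

The likelihood of a transcript prefix is a product of one factor for each party. Hence the parties' inputs and coins remain independent given the prefix, and a message changes only its sender's posterior.

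Suppose there are $K$ messages. Realize the law of the transcript on a Brownian probability space, making message $t$ a function of the earlier messages and the Brownian increment on $[t-1,t]$. For a bounded function $f$ of the transcript, write $f(t)=\mathbb E[f\mid\mathcal F_t]$ and $f^*=\sup_{t\le K}|f(t)|$. These martingales are continuous. We need the following lemma, whose proof uses a separately concave function as in Burkholder's method.

**Lemma 3.** *Let $a_m,r_m,\beta$ be bounded, with $|a_m|\le\beta$. Suppose that $z_m=a_m+r_m$ has mean zero, and that on each interval $[t-1,t]$ at most one of the martingales $z_m(\cdot)$ moves. Then*
$$\mathbb E\Big[\prod_ma_m+\sum_kr_k\prod_{m\ne k}a_m\Big]\le C\,\mathbb E\big[\|r\|^2(\beta^*)^{M-2}\big].$$

**Proof.** For $M=2$ we have $\mathbb Ez_1z_2=0$, so the left side equals $-\mathbb Er_1r_2$. The claim is also trivial if $\mathbb E\beta=0$. Assume $M\ge3$ and $\mathbb E\beta>0$.

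Let $[y]_b$ denote $y$ clipped to $[-b,b]$, and put
$$\psi_b(z)=\prod_m[z_m]_b-b^{M-1}\sum_m(|z_m|-b)_+ .$$
As a function of one variable, $\psi_b$ has slope $b^{M-1}$, then a slope in $[-b^{M-1},b^{M-1}]$, then slope $-b^{M-1}$. It is therefore separately concave, and $\psi_b(z(t))$ is a supermartingale. We also have
$$\psi_{2b}(z)-\psi_b(z)\le Cb^{M-1}\sum_m(|z_m|-b)_+ .\tag{2}$$
At a stopping time $\sigma$ with $\beta(\sigma)\le b/2$,
$$(|z_m(\sigma)|-b)_+\le(|r_m(\sigma)|-b/2)_+\le\mathbb E[r_m^2\mid\mathcal F_\sigma]/(2b).\tag{3}$$

Let $b_j=2^{j+1}\mathbb E\beta$ and $\sigma_j=K\wedge\inf\{t:\beta(t)\ge b_j/2\}$, so that $\sigma_0=0$. Let $j^*$ be the first index with $\sigma_{j^*}=K$. This index is bounded. By continuity, $\beta(\sigma_j)\le b_j/2$ for all $j$, and $b_{j^*}\le4\beta^*$.

Apply optional stopping to $\psi_{b_j}(z(t))$ on $[\sigma_{j-1},\sigma_j]$ and sum over $j\ge1$. Using (2), (3) and $\{j<j^*\}\in\mathcal F_{\sigma_j}$, we get
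$$\mathbb E\psi_{b_{j^*}}(z)\le\mathbb E\sum_{1\le j<j^*}(\psi_{2b_j}-\psi_{b_j})(z(\sigma_j))\le C\,\mathbb E\Big[\|r\|^2\sum_{j<j^*}b_j^{M-2}\Big]\le C\,\mathbb E\big[\|r\|^2(\beta^*)^{M-2}\big].$$

Finally, put $b=b_{j^*}\ge2\beta$ and write $[z_m]_b=a_m+r_m'$. Then $|r_m'|\le|r_m|$ and $|r_m-r_m'|=(|z_m|-b)_+\le r_m^2/(2b)$. Taylor's formula for the product on $[-b,b]^M$ gives
$$\prod_ma_m+\sum_kr_k\prod_{m\ne k}a_m\le\psi_b(z)+Cb^{M-2}\|r\|^2 .$$
Taking expectations proves the lemma. ∎

We now prove the theorem. Put $R_m=2(S_m-I)(S_m+I)^{-1}$. Comparing eigenvalues gives
$$S_m-I=P_m+R_m,\qquad\|R_m\|\le2,\qquad R_m^2\preceq4P_m,\qquad\bar\xi_m\bar\xi_m^\top\preceq S_m\preceq P_m+3I.\tag{4}$$
Write $\lambda_i=\max_m\lambda_{m,i}$ and $\langle A_1,\dots,A_M\rangle=\sum_{i,j}\prod_m(A_m)_{ij}$. By the Schur product theorem, this form is monotone in each argument when the others are positive semidefinite. Conditional independence gives
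$$\mathcal I=\mathbb E\,\langle\bar\xi_1\bar\xi_1^\top,\dots,\bar\xi_{M-1}\bar\xi_{M-1}^\top,S_M\rangle .$$
Replace the arguments by $P_m+3I$ one at a time, starting with the last. Each identity term contributes at most $3\sum_i\lambda_i^{M-1}$ and is set aside. Hence
$$\mathcal I\le\mathbb E\langle P_1,\dots,P_M\rangle+3M\,\mathbb E\sum_i\lambda_i^{M-1}.\tag{5}$$

For each pair $(i,j)$, apply Lemma 3 with $a_m=(P_m)_{ij}$, $r_m=(R_m)_{ij}$ and $\beta=\lambda_i+\lambda_j$. Here $z_m=(S_m-I)_{ij}$ has mean zero, and its martingale moves only when party $m$ speaks. Sum over all pairs. Since $R_k\succeq-2I$,
$$\langle P_1,\dots,P_{k-1},R_k,P_{k+1},\dots,P_M\rangle\ge-2\sum_i\lambda_i^{M-1}.$$
Also $\sum_j(R_m)_{ij}^2\le4\lambda_i$ by (4). Therefore
$$\mathbb E\langle P_1,\dots,P_M\rangle\le2M\,\mathbb E\sum_i\lambda_i^{M-1}+C\,\mathbb E\sum_i\lambda_i(\lambda_i^*)^{M-2}\le C\,\mathbb E\sum_i\lambda_i^{M-1},$$
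where the last step uses Doob's $L^{M-1}$ inequality when $M\ge3$. Together with (5), this proves the theorem. ∎

### 6.4 Proof of Lemma 2

Fix the party and drop its index. Let $Q$ be a positive even integer and put $u_i=\lfloor Q\omega_i\rfloor\in\mathbb Z_Q$. Let $p$ be the posterior density of $u$ given $\Pi$, relative to the uniform law on $\mathbb Z_Q^N$. We write $\mathbf E$ for the uniform average and $\mathbf E_T$ for the uniform average over the coordinates in $T$. Define
$$H(T)=\mathbf E\big[p\ln(p/\mathbf E_Tp)\big].$$

Shifting $\omega$ by $v/Q$, for $v\in\mathbb Z^N$, moves the feature column by at most $4h\|v\|/Q$. Call a shift in $\mathbb Z_Q^N$ *admissible* if it has an integer representative with $\|v\|^2\le nQ^2$. Admissible shifts produce neighbours. Both kinds of privacy inequality survive averaging over the fractional parts of $Q\omega$ and over the other parties' data. They therefore apply to the laws of $\Pi$ given $u$ and given $u+v$, whose likelihood ratio is $p(u)/p(u+v)$.

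We use two auxiliary lemmas. The first bounds exposure by entropy.

**Lemma 4.** *For every posterior and every set $T$, $\;\sum_{i\in T}\lambda_i\le CH(T)$.*

**Proof.** Expectations in this proof are under the posterior. The sign $\xi_i$ is a balanced function of $u_i$. By data processing, the relative entropy of $\xi_T$ given $\xi_{T^c}$, with respect to uniform signs, is at most $H(T)$.

For uniform signs $\xi'$ and a matrix with $\|U\|\le c$, the logarithm of the mean of $\exp(\xi'^\top U\xi'-\operatorname{tr}U)$ is at most $C\|U\|_F^2$ [14, proof of Theorem 1.1]. Combine this with Hoeffding's lemma by Cauchy–Schwarz, and apply the Donsker–Varadhan inequality conditionally on $\xi_{T^c}$. For any vector $y=y(\xi_{T^c})$ and $\|U\|\le c$, we get
$$\mathbb E\big[\xi_T^\top U\xi_T-\operatorname{tr}U+\langle y,\xi_T\rangle\big]\le H(T)+C\|U\|_F^2+\mathbb E\|y\|^2.\tag{6}$$
The choice $U=0$, $y=\bar\xi_T/2$ gives $\|\bar\xi_T\|^2\le4H(T)$.

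Let $A$ consist of the rows of $R/2$ indexed by $T$, and write $A\xi=A_1\xi_T+A_2\xi_{T^c}$. Put $f=\sum_{i\in T}P_{ii}$. The identities $P=\frac12R(S-I)=\frac14R(S+I)R$ give
$$f=\mathbb E\langle\xi_T,A\xi\rangle-\operatorname{tr}A_1=\mathbb E\|A\xi\|^2+\|A\|_F^2 .$$
For a small constant $t>0$, apply (6) with $U=tA_1+2t^2A_1^\top A_1$ and $y=tA_2\xi_{T^c}$. Since $\|A_1\|\le1$,
$$tf+2t^2\mathbb E\|A_1\xi_T\|^2\le H(T)+Ct^2\|A_1\|_F^2+t^2\mathbb E\|A_2\xi_{T^c}\|^2 .$$
Now $\|A_2\xi_{T^c}\|^2\le2\|A\xi\|^2+2\|A_1\xi_T\|^2$. So $tf\le H(T)+Ct^2f$, and $f\le CH(T)$ when $t$ is small enough. ∎

The second lemma bounds entropy under approximate privacy. Its proof regularizes the posterior by a sup-convolution and then iterates a Poincaré inequality in the manner of Gromov and Milman.

**Lemma 5.** *Assume the hypotheses of Lemma 2(2), and let $Q\le N$. Let $g_1,\dots,g_J\in\mathbb Z_Q^N$, with $J\le32N$, be such that $v\cdot g=\sum_kv_kg_k$ is admissible for every $v$ in $\mathcal V=\{v\in\mathbb Z^J:\|v\|^2\le s\}$.*

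*Call $T$ covered if there are $\Lambda\le N$ and a set $\mathcal K$ of indices, with $g_k$ supported in $T$ for $k\in\mathcal K$, such that*
$$\operatorname{Var}f\le\Lambda\sum_{k\in\mathcal K}\mathbf E\big(f(u+g_k)-f(u)\big)^2\ \text{ for all }f:\mathbb Z_Q^T\to\mathbb R,\qquad\frac{\Lambda\varepsilon^2(s+|\mathcal K|)}{s^2}\le2^{-10}.\tag{7}$$
*With probability at least $1-1/N$, every covered set satisfies $H(T)\le C$.*

**Proof.** Define
$$q(u)=\max_{v\in\mathcal V}\,p(u+v\cdot g)\,e^{-8\varepsilon\|v\|^2/s}\ \ge\ p(u).$$
Call $u$ *bad* if $p(u+v\cdot g)>e^{2\varepsilon}p(u)$ for some $v\in\mathcal V$, and put $\zeta=\mathbf E[q\,1_{\rm bad}]$. Then
$$\zeta\le\frac1{1-e^{-\varepsilon}}\sum_{v\in\mathcal V}\mathbf E\big(p(u+v\cdot g)-e^\varepsilon p(u)\big)_+ .$$
By privacy, each summand has expectation at most $\delta$ over $\Pi$. Also $|\mathcal V|\le(2J+1)^s\le N^{2s}$. Thus $\mathbb E\zeta\le2N^{-s}$, and $\zeta\le N^{-4}$ with probability at least $1-1/N$. Fix such a transcript. Then $\mathbf Eq\le e^2+1$.

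Suppose that $u$ is not bad and $q(u)>0$. A maximizer $v$ in the definition of $q(u)$ must have $\|v\|^2\le s/4$. Changing one coordinate of $v$ by 1 keeps it in $\mathcal V$, so
$$q(u\pm g_k)\ge q(u)\,e^{-8\varepsilon(2|v_k|+1)/s}.$$
Consequently
$$\sum_{k\in\mathcal K,\,\pm}\Big(\sqrt{q(u)}-\sqrt{q(u\pm g_k)}\Big)_+^2\le\frac{64\varepsilon^2(s+|\mathcal K|)}{s^2}\,q(u).\tag{8}$$
At a bad point, the left side is at most $2|\mathcal K|q(u)$.

Let $T$ be covered. Put $\bar q=\mathbf E_Tq$ and $G(t)=\mathbf E[q\,1_{q>t\bar q}]$. For $t\ge2$, the function $f=(\sqrt q-\sqrt{t\bar q})_+$ vanishes on at least half of each coset of $\mathbb Z_Q^T$. On each coset, its second moment is therefore at most twice its variance. Moreover, $f^2\ge q/4$ where $q>4t\bar q$, and for $k\in\mathcal K$,
$$\big(f(u)-f(u\pm g_k)\big)_+\le1_{q(u)>t\bar q(u)}\Big(\sqrt{q(u)}-\sqrt{q(u\pm g_k)}\Big)_+ .$$
Now (7) and (8) give
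$$G(4t)\le4\,\mathbf Ef^2\le\tfrac12G(t)+16\Lambda|\mathcal K|\zeta .$$
By iteration, $G(2\cdot4^j)\le C(2^{-j}+N^{-2})$. Since $q\le Q^N\bar q$, only $O(N\ln N)$ of these values are nonzero. Summing them gives $\mathbf E[q\ln_+(q/\bar q)]\le C$. Finally, $p\le q$ and Jensen's inequality give
$$H(T)=\mathbf E\Big[p\ln\frac p{\bar q}\Big]+\mathbf E\Big[p\ln\frac{\bar q}{\mathbf E_Tp}\Big]\le\mathbf E\Big[q\ln_+\frac q{\bar q}\Big]+\ln\mathbf Eq\le C.\qquad∎$$

We now prove Lemma 2. Since $\lambda_i\le3$, events of probability $O(1/N)$ contribute only a constant to $\sum_i\mathbb E\lambda_i^{M-1}$.

**Part 1.** Take $Q=2$. A shift $v$ of Hamming weight $j$ moves the column by at most $\sqrt{j/n}$. Subdividing this segment gives a chain of neighbours, so the pair has concentrated privacy parameter $\mu_j=\mu(1+\sqrt{j/n})$.

If $M=2$, then $\mathbb EH(\{1,\dots,N\})$ is the mutual information between $u$ and $\Pi$. This is at most $\mu_N^2$, and Lemma 4 finishes the proof.

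Let $M\ge3$. Under the joint law of $(u,\Pi)$, the loss $\mathcal L_v=\ln(p(u)/p(u+v))$ satisfies
$$\Pr(\mathcal L_v>\mu_j^2+2\mu_jy)\le e^{-y^2}\qquad(y>0).$$
Put $a=6\mu\sqrt{\ln N}$. At $y=2\sqrt{j\ln N}$, the threshold is at most $a(\sqrt j+j/\sqrt n)$ and the tail bound is $N^{-4j}$. There are at most $N^j$ shifts of weight $j$. Writing $|v|$ for the weight and integrating the tails, we see that
$$\zeta=\sum_{v\ne0}\mathbf E\Big[p\cdot\Big(\mathcal L_v-a\big(\sqrt{|v|}+|v|/\sqrt n\big)\Big)_+\Big]$$
has mean at most $1/N$. We may thus assume $\zeta\le1$.

Marton's inequality [15] states that a law on $\{0,1\}^k$ with relative entropy $H$ from uniform can be coupled to the uniform law at expected Hamming distance at most $\sqrt{kH/2}$. Apply it conditionally on $u_{T^c}$. This couples $u\sim p$ with a vector $u'$ that agrees with $u$ outside $T$, is uniform on $T$ given $u_{T^c}$, and satisfies $\mathbb E|u-u'|\le\sqrt{|T|H(T)}$. By Jensen's inequality,
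$$H(T)\le\mathbb E\ln\frac{p(u)}{p(u')}\le1+a\big(|T|H(T)\big)^{1/4}+a\sqrt{|T|H(T)/n}.$$
Hence $H(T)\le C(1+a^{4/3}|T|^{1/3}+a^2|T|/n)$ for all $T$ simultaneously. By Lemma 4, the $j$th largest exposure is at most
$$C\big((1+a^2)j^{-2/3}+a^2/n\big).$$
Raise this to the power $M-1$ and sum over $j$. Since $2(M-1)/3>1$, the claim follows.

**Part 2.** Let $Q$ be the least positive even integer with $nQ^2\ge s$. Apply Lemma 5 to the coordinate vectors. The Poincaré inequality on a product of $Q$-cycles holds with constant $Q^2/16\le s/\min\{s,n\}$. When $s_0$ is large, every set of size at most
$$k=\lfloor c\,s\min\{s,n\}/\varepsilon^2\rfloor\ge1$$
is therefore covered. By Lemma 4, the $k$ largest exposures sum to at most $C$, and every other exposure is at most $C/k$.

We claim that also, outside an event of probability $O(1/N)$,
$$\sum_i\lambda_i\le C\big(1+N\varepsilon^2/(ns)\big).\tag{9}$$
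If $s\ge n$, this follows by splitting the samples into sets of size at most $k$.

If $s<n$, then $Q=2$. Put $b=\lfloor n/s\rfloor$, and split the samples into $\lceil N/b\rceil$ groups of size at most $b$. In each group, choose $16b$ binary vectors such that every nonempty subset of the group has odd intersection with at least $b$ of them. Random vectors work with positive probability, because the failure probability is at most $2^be^{-6b}$.

Use all these vectors as the generators in Lemma 5. There are at most $32N$ of them. For $v\in\mathcal V$, the shift $v\cdot g$ has weight at most $sb\le n$, so it is admissible. By Fourier expansion, a union of $r$ groups satisfies the Poincaré inequality in (7) with $\Lambda=1/(4b)$ and $|\mathcal K|=16br$. Such a union is covered for $r\le cs^2/\varepsilon^2$. The samples thus split into $C(1+N\varepsilon^2/(ns))$ covered sets, and Lemma 4 gives (9).

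Combining the two estimates,
$$\sum_i\lambda_i^{M-1}\le C+Ck^{-(M-2)}\big(1+N\varepsilon^2/(ns)\big),$$
which is the required bound. ∎

### 6.5 Proof of Theorem 2

**The instances.** Each party uses one feature, and all other features are zero. All labels are $+1$, and we write $l(z)=l(z,1)$. Let $|\theta|\le1/2$ and $0<h\le1/(2M)$.

A *signal row* is drawn as follows. Draw $\omega\in(\mathbb R/\mathbb Z)^M$ with density $1+\theta\prod_m\xi_m$, where $\xi_m=\operatorname{sign}\phi(\omega_m)$. Party 1 receives $\frac12+h(M-2)+h\phi(\omega_1)$, and each party $m\ge2$ receives $h\phi(\omega_m)$. At the point $\bar x=(t,\dots,t,0)$, with $t\in(0,2]$, the prediction on a signal row is
$$t/2+thV,\qquad V=M-2+\sum_{m<M}\phi(\omega_m).$$
The first $M-1$ coordinates of $\omega$ are jointly uniform for every $\theta$. In particular, $V$ has a density bounded by $1/2$.

Give the signal rows probability $\gamma=1/(12M)$. For $m<M$, their contribution to $\partial_mF(\bar x)$ does not depend on $\theta$ and has magnitude at most $\gamma$. For both losses, $l'(\pm t/4)\le-1/3$. We can therefore cancel this contribution by giving probability at most $12\gamma$ to one of the rows $\pm e_m/4$. Give the remaining probability to the zero row. The resulting risk $F_\theta$ is differentiable at $\bar x$, with
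$$\nabla F_\theta(\bar x)=\theta g\,e_M,\qquad g=\frac{\gamma h}2\,\mathbb E\Big[l'(t/2+thV)\prod_{m<M}\xi_m\Big].$$

For the hinge loss, take $t=2$. Then $l'(1+2hV)=-1_{V<0}$ almost surely. The event $V<0$ has positive probability and forces $\xi_m=-1$ for all $m<M$. Hence $|g|=ch$.

For the logistic loss, choose $t$ with $l^{(M)}(t/2)\ne0$. Given the values $|\phi(\omega_m)|$, the expectation in $g$ is a mixed difference of $l'$ of order $M-1$. For small $h$ it has the sign of $l^{(M)}(t/2)$. We fix one such $h$, small enough that $n\ge s_0$, and again $|g|=ch$.

In both cases $|\partial_MF_\theta(\bar x+re_M)-\theta g|\le h|r|$. For the hinge loss this follows from the density bound on $V$, and for the logistic loss from $l''\le1/4$. Taking $r=-\theta g/h$, and using convexity, gives
$$\min_XF_\theta\le F_\theta(\bar x)-c_1\theta^2h,\qquad F_\theta(x)\ge F_\theta(\bar x)+\theta gx_M ,$$
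with $c_1>0$ depending only on $M$. If $\alpha<c_1\theta^2h$, every $\alpha$-optimal point thus has $\theta gx_M<0$.

**Reduction to information.** Let $A(\theta)$ be the probability that the protocol outputs $x_M>0$. If $\alpha<c_1\theta^2h$, a successful protocol has $|A(\theta)-A(-\theta)|\ge1/3$.

The signal density is at least $1/2$. We may therefore generate each row by first declaring it *free* with probability $\gamma/2$, in which case it is a signal row with uniform $\omega$. Differentiating the product law gives
$$A'(\theta)=2\,\mathbb E_\theta\Big[1_{x_M>0}\sum_{i\text{ free}}W_i\Big].$$
Condition on the set of free rows and on the values of the other rows. Give those other rows new independent uniform variables $\omega$, which the protocol ignores. This is a uniform experiment of scale $h$, and extending the sum to all $i$ does not change the expectation.

The event $x_M>0$ is determined by party $M$'s view. Cauchy–Schwarz therefore gives $|A'|\le2\sqrt{\mathcal I_{\max}}$ on $[-1/2,1/2]$, where $\mathcal I_{\max}$ is the supremum of $\mathcal I$ over such experiments. Hence success requires
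$$\mathcal I_{\max}\ge1/(144\theta^2).\tag{10}$$

Suppose that $N^*$ is finite. Extra samples can be ignored, so we work with $N=\max\{N^*,\lceil n\rceil\}$. For the hinge loss we set $h=2\alpha/(c_1\theta^2)$. For the choices of $\theta$ below, a small $\alpha_0$ ensures that $h\le1/(2M)$, $n\ge s_0$ and $\alpha<c_1\theta^2h$.

**Part 1.** Let $\theta>0$ be a sufficiently small constant. By (10), Theorem 3 and Lemma 2(2), every integer $s$ with $s_0\le s\le N$ and $\delta\le\varepsilon N^{-3s}$ satisfies
$$N\ge2n\,s^{M-1}\min\{s,n\}^{M-2}\,\varepsilon^{-(2M-2)}.\tag{11}$$
If $\delta=0$, the choice $s=N$ is allowed and contradicts (11). So $N^*=\infty$.

**Part 2.** We may assume $N\le(\alpha\mu)^{-2M}$, since otherwise $N=N^*$ and the claim holds. Then $\mu^2\ln N\le C\ln(1/\alpha)$. Take $\theta^2=c\ln^{1-M}(1/\alpha)$ with $c$ small. By (10), Theorem 3 and Lemma 2(1),
$$N\Big(\frac{\mu^2\ln N}n\Big)^{M-1}\ge2(1+\mu^2\ln N)^{M-1}.$$
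This implies $N\ge2n$, so $N=N^*$. It also implies $N\ge(n/(\mu^2\ln N))^{M-1}$. Since $n=\tilde\Omega(\alpha^{-2})$, the claim follows.

**Part 3.** Take $\theta$ as in Part 1. We may assume that $N^*$ is at most $\alpha^{-2}(L/\varepsilon)^{2M}$, so that $\ln N\le C\ln(L/(\alpha\varepsilon))$. Put $s=\lfloor L/(6\ln N)\rfloor$. If $C_0$ is large enough, the hypothesis $\delta\le(\alpha\varepsilon)^{C_0}$ gives $s\ge s_0$ and
$$\delta\le\varepsilon\sqrt\delta\le\varepsilon N^{-3s}.$$
If $s\ge N$, then $N$ itself would be an allowed value in (11), which is impossible. So (11) holds for this $s$, and it shows that $N=N^*$. We have $n=\Theta(\alpha^{-2})$ for the hinge loss and $n=\Theta(1)$ for the logistic loss. Substituting $s=\Theta(L/\ln N)$ into (11) gives both bounds. ∎
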